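# The Minimax Noise for Diffusion Language Models: from Masking to Arbitrary Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion language models learn by restoring sequences that were corrupted on purpose. Masking, random substitution and Gaussian noise are all in use, and in reported comparisons they need more training compute than autoregression. Could a better corruption remove this gap? We answer this question in the sense of minimax estimation theory. We define the *slowdown* of a noise as the factor by which it multiplies the number of network passes that maximum likelihood needs to reach a given asymptotic variance. For sequences of $d$ tokens with spectral independence constant $\eta$, we show that masking with an explicit schedule has slowdown at most $C=\sum_{m=1}^d\min(1,\eta/m)$. Our main result is that no other corruption does better: as the vocabulary $V$ grows, the minimax slowdown over all Markov kernels and all proper losses converges to exactly $C$. This is the harmonic number $H_d$ for independent tokens, and $d$ for arbitrary ones. For $\eta\ge2$, masking is optimal up to a universal constant as soon as $|V|\ge d$. We also determine the best worst-case slowdown of any denoising task with $D\ge\max(d,|V|)$ outputs, which is of order $d\log|V|/\log D$.

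## 1 Introduction

Denoising is one of the main ways to train a generative model without evaluating its likelihood. A network receives a corrupted view of a data point and is scored on its prediction of the original. For text, the view may hide tokens or replace them at random (Austin et al., 2021; Lou et al., 2024; Sahoo et al., 2024), or add Gaussian noise to their embeddings (Gulrajani and Hashimoto, 2023).

These models have been expensive to train. Gulrajani and Hashimoto (2023) reported that Gaussian diffusion needs about 64 times the compute of autoregression. Nie et al. (2025) reported a factor of 16 for masking, and suggested that it might be narrowed. Later work has compared further noise families (Sahoo et al., 2026), re-examined how the gap is measured (Wang et al., 2026), and hypothesized that it partly comes from weaker supervision per update (Prabhudesai et al., 2025). This leaves a basic design question open. Among all possible corruptions, which one yields the most information per pass of the network, and how much does it yield?

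Existing theory analyzes one family of noise at a time. It does not rule out a better corruption that correlates positions, reorders tokens, or reveals a hash of the sequence. Such corruptions can indeed be far better than masking when they are tailored to one distribution (Section 4.3).

We solve the minimax version of the problem, where the noise has to serve a whole class of distributions. The class is indexed by a standard measure $\eta\in\{1,\dots,d\}$ of dependence between the $d$ tokens, and the answer is

$$
C=C(d,\eta):=\sum_{m=1}^d\min\Big(1,\frac{\eta}{m}\Big)=\eta\,(1+H_d-H_\eta),\qquad H_n=\sum_{m=1}^n\frac1m. \tag{1}
$$

Our findings are the following.

- Masking $m$ tokens with probability proportional to $\min(1,\eta/m)$ needs at most $C$ times as many passes as maximum likelihood.
- No corruption of any kind improves on $C$ in the limit of a large vocabulary, whichever proper loss is used with it.
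- For $\eta\ge2$ and vocabularies of size at least $d$, no corruption gains more than a universal constant. Enlarging the output of the network helps only through the logarithm of its size.

These are worst-case statements about statistical error. They do not predict the size of the gap on a particular corpus.

Section 2 sets up the estimation problem. Section 3 treats masking, and Section 4 gives the main results, for arbitrary noise. Section 5 discusses limitations and related work. All proofs are in the appendices.

## 2 Background on Denoising Estimators

### 2.1 Designing a Denoising Task

Data points are sequences $x\in V^d$ over a finite vocabulary with $|V|\ge2$. A denoising task is specified by four choices.

- **The noise** is a Markov kernel $W$ that maps $x$ to a view $y$ in an arbitrary measurable space. A random noise level is part of $y$. Since $V^d$ is finite, $W$ has densities $w(y\mid x)$ with respect to a common measure.
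- **The target** is a vector $\varphi(x,y)\in\mathbb R^D$ whose posterior mean the network outputs. Unless stated otherwise it is the *token-wise* target, the concatenated one-hot encodings of $x_1,\dots,x_d$. The network then outputs the posterior law of each token.
- **The loss** $\ell(x,y,\mu)$ scores an output $\mu$. It must be *proper*: for every $y$ and every law of $x$, the mean of $\varphi(x,y)$ minimizes the expected loss. Cross-entropy, squared error and score entropy are proper, with any weights depending on $y$.
- **The budget** $T$ is the number of passes, each on one view of a fresh data point.

### 2.2 Parametric Models and Token Dependence

Let $p_\theta$ be a smooth family of distributions with a common support in $V^d$. The data follow $p=p_{\theta^*}$, with $\theta^*$ an interior point. We write $s(x)=\nabla_\theta\log p_{\theta^*}(x)$ for the score, and assume that the Fisher information $I=\mathbb E[ss^\top]$ is invertible. The network outputs $\mu_\theta(y)=\mathbb E_\theta[\varphi(x,y)\mid y]$. All tasks therefore estimate the same parameter.

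For $M\subseteq[d]$, let $x_{-M}$ denote the tokens outside $M$. We say that $p$ is **$\eta$-spectrally independent** if

$$
\operatorname{Var}\Big(\sum_{i\in M}f_i(x_i)\,\Big|\,x_{-M}\Big)\le\eta\sum_{i\in M}\operatorname{Var}\big(f_i(x_i)\mid x_{-M}\big) \tag{2}
$$

for all $M$, all $x_{-M}$ of positive probability, and all real functions $f_i$. This is the variance form of the notion of Anari et al. (2020), normalized so that independent tokens have $\eta=1$. By Cauchy–Schwarz, Eq. 2 always holds with $|M|$ in place of $\eta$. In particular, $\eta=d$ is no restriction. We take $\eta$ to be an integer.

### 2.3 Measuring the Estimation Error

Let $\psi(x,y)=-\nabla_\theta\,\ell(x,y,\mu_\theta(y))$ at $\theta^*$. Under the usual regularity conditions (van der Vaart, 1998, Chapter 5), the minimizer of the empirical loss has asymptotic covariance $\Sigma/T$, where

$$
\Sigma=G^{-1}\,\mathbb E[\psi\psi^\top]\,G^{-\top},\qquad G=\mathbb E[\psi s^\top]. \tag{3}
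$$

This form of the Hessian $G$ comes from differentiating $\mathbb E_\theta\psi_\theta=0$. We take $\Sigma$ as our measure of error. An autoregressive network evaluates $\log p_\theta(x)$ in one pass, and attains $\Sigma=I^{-1}$.

Let $\mathcal A_y\subseteq L^2(p(\cdot\mid y))$ be the span of the centered coordinates of $\varphi(\cdot,y)$, and let $\Pi_y$ be the orthogonal projection onto it. For the token-wise target, $\mathcal A_y$ consists of the centered sums $\sum_i f_i(x_i)$. We call $\psi$ *admissible* if it is square-integrable and the coordinates of $\psi(\cdot,y)$ lie in $\mathcal A_y$. The following facts are classical (Savage, 1971; Godambe, 1960; Chamberlain, 1987).

**Lemma 1 (Information in one pass).** *The gradient of a proper loss is admissible whenever it is square-integrable. For a scalar parameter, every admissible $\psi$ has $\Sigma\ge1/J$, where*

$$
J:=\mathbb E\big[(\Pi_ys)(x)^2\big]\le I .
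$$

The **slowdown** $\kappa_\eta(W)$ is the infimum of the numbers $\kappa$ with the following property: for every model whose data distribution is $\eta$-spectrally independent, some admissible $\psi$ has $\Sigma\preceq\kappa I^{-1}$. The noise is thus chosen knowing $(d,V,\eta)$, whereas the loss may be tuned to the model.

### 2.4 What Is Known About the Design

**Budget.** Averaging $n$ independent views of one data point leaves $G$ unchanged and divides the variance of $\psi$ by at most $n$. At a fixed budget, fresh data points are therefore at least as good. If the budget is unlimited, so that the noise can be integrated out, Gaussian diffusion is asymptotically efficient (Chewi et al., 2025).

**Loss and noise level.** Arriola et al. (2025) and Jia et al. (2025) tune the law of the masking rate to reduce training variance. Huang and Mirzasoleiman (2026) optimize an interval of masking rates for learning a parity of given size.

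**Noise.** Asymptotic variance at a fixed budget has been used to select the components of composite likelihoods (Dillon and Lebanon, 2010) and the noise of contrastive estimators (Chehab et al., 2023). The closest result for language models is due to Li et al. (2024). They bound the variance of masked prediction by a Poincaré constant, and show that larger masks are always better. Their loss uses the *joint* law of the masked tokens, which a token-wise network does not output. We know of no earlier lower bound that holds across all noises. Our goal is to compute $\inf_W\kappa_\eta(W)$.

## 3 Theoretical Results for Masking Noise

A masking noise draws $M\subseteq[d]$ independently of $x$ and reveals $y=(M,x_{-M})$.

**Theorem 1 (An explicit masking schedule).** *Draw $m\in[d]$ with probability $\min(1,\eta/m)/C$, draw $M$ uniformly among the sets of size $m$, and use the loss*

$$
-\frac1{\min(m,\eta)}\sum_{i\in M}\log p_\theta(x_i\mid x_{-M}). \tag{4}
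$$

*Its mean over $M$ is $-C^{-1}\log p_\theta(x)$. If $p$ is $\eta$-spectrally independent, then $\Sigma\preceq C\,I^{-1}$.*

The loss does not depend on the model beyond $\eta$. For $\eta=d$ it is the order-agnostic objective of Uria et al. (2014) and Hoogeboom et al. (2022). For $\eta=1$ it is proportional to the time-free likelihood estimator of Jeon et al. (2025).

**Theorem 2 (Optimality among masks).** *Suppose that some prime power lies between $d$ and $|V|$. Then every masking noise has $\kappa_\eta(W)\ge C$. Equality requires $|M|$ to have the law in Theorem 1.*

The schedule matters. The common choice of a masking rate uniform on $[0,1]$ has slowdown at least $d+1$ already for $\eta=1$, however the loss is weighted (Appendix C). The optimal values are as follows.

| $C(d,\eta)$ | $\eta=1$ | $\eta=4$ | $\eta=16$ | $\eta=d$ |
|---|---|---|---|---|
| $d=32$ | 4.1 | 11.9 | 26.8 | 32 |
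| $d=1024$ | 7.5 | 25.7 | 82.1 | 1024 |
| $d=4096$ | 8.9 | 31.2 | 104.2 | 4096 |

Can these values be lowered by a noise that is not a mask?

## 4 Theoretical Results for Any Noise

From now on, $W$ is an arbitrary kernel. We first find the exact minimax slowdown in a limit, and then give bounds for finite vocabularies.

### 4.1 The Large Vocabulary Limit

**Theorem 3 (Masking is minimax among all noises).** *For all integers $1\le\eta\le d$,*

$$
\lim_{|V|\to\infty}\ \inf_W\ \kappa_\eta(W)=\sum_{m=1}^d\min\Big(1,\frac\eta m\Big),
$$

*where the infimum is over all Markov kernels on $V^d$.*

The proof shows that every noise behaves like a mask on a suitable family of distributions. Suppose that each position uses only $Q$ randomly chosen symbols. We measure how much information the view carries about each token, given all the others. There are only $d$ such amounts, so for most scales $Q$, each one is either much smaller or much larger than $\log Q$. Tokens of the first kind are effectively hidden, and those of the second kind are effectively revealed.

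We then place the data on an error-correcting code. If too few tokens are hidden, the view determines the sequence and there is nothing to predict. If too many are hidden, the posterior has far more points than the network has outputs. Only one number of hidden tokens is informative, and no noise hits that number with probability above $1/C$.

### 4.2 Finite Vocabularies and Any Target

The next bound is not asymptotic in the vocabulary. It depends on the target only through its dimension, so it also covers multi-token heads and heads that select the true sequence among several candidates.

**Theorem 4 (Any noise, any target).** *Let $2\le\eta\le d$, and let $q\le|V|$ be a prime power with $q^{\eta-1}\ge C^4$. For every noise and every target with $D$ coordinates,*

$$
\kappa_\eta(W)\ \ge\ \frac{C}{22+38\log_qd+10\log_qD}.
$$

**Corollary 1.** *There is a universal constant $c>0$ such that the following hold.*

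1. *For the token-wise target, if $|V|\ge d$ and $2\le\eta\le d$, then $c\,C\le\inf_W\kappa_\eta(W)\le C$.*
2. *If $\max(d,|V|)\le D\le|V|^d$, then, minimizing over all noises and all targets with $D$ coordinates,*

$$
c\,\frac{d\log|V|}{\log D}\ \le\ \inf_{W,\varphi}\kappa_d(W)\ \le\ 4\,\frac{d\log|V|}{\log D}.
$$

The last upper bound is attained by predicting a random block of tokens from its prefix. For unrestricted data, this task is therefore optimal up to a constant.

The noises most often used in practice act on each token separately. For them and $\eta=1$, the exact constant holds at every vocabulary size.

**Proposition 1 (Token-by-token noise).** *Suppose that $y=(t,y_1,\dots,y_d)$, where $t$ is independent of $x$ and, given $(t,x)$, each $y_i$ is drawn independently from a law depending only on $(i,t,x_i)$. Then $\kappa_1(W)\ge H_d$.*

### 4.3 Noise That Knows the Data

The noise must be fixed before the distribution for these bounds to hold. Suppose instead that we can draw $x'\sim p$, and let $y$ be the unordered pair $\{x,x'\}$. The posterior is uniform on the pair, and $\mathcal A_y$ contains all its centered functions. Hence $J=\frac14\mathbb E(s(x)-s(x'))^2=I/2$. This is the familiar factor 2 of noise-contrastive estimation with noise equal to the data (Gutmann and Hyvärinen, 2012). The factor $C$ is thus the cost of not already having a model of the data.

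For conditional generation, tuning the noise to the task is not enough. Each of our lower bounds averages over finitely many one-parameter models, with weights that do not depend on $W$. Treat the index of the model as a random prompt, and share $\theta$ across prompts. The quantities $I$ and $J$ of this conditional model are exactly the averages that we bound. A single conditional model is therefore hard for every noise that does not read the prompt.

## 5 Discussion

### 5.1 Scope and Limitations

**One view per pass.** Autoregression escapes our bounds because causal attention conditions on $d$ nested views in one pass. We also do not cover losses that couple several dependent views, such as the mirrored masks of Jia et al. (2025), or noise generated by the current model, such as progressive unmasking (Kim et al., 2026).

**Vocabulary size.** Our proof of Theorem 3 needs a vocabulary far beyond practical sizes, and the constants in Theorem 4 are not optimized. We do not determine the exact minimax value over all noises at a fixed vocabulary. Nor do we claim that masking is the only optimal noise.

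**Statistical error.** We measure asymptotic variance in well-specified models, and ignore optimization and approximation errors. The hard distributions are synthetic, and in general do not have full support.

### 5.2 Further Related Work

**Efficiency of surrogate losses.** Liang and Jordan (2008) compare composite likelihoods by their asymptotic variance. Koehler et al. (2023) relate the efficiency of score matching to isoperimetry. These works evaluate given losses, whereas we optimize over the corruption.

**Codes and isolation.** Linear codes have been used for lower bounds on *sampling* from conditional marginals (Anari et al., 2024; Chen et al., 2025). The score in Theorem 2 is a function of the secret in a threshold scheme (Shamir, 1979). The logarithmic cost of isolating one element of a set of unknown size is familiar from Valiant and Vazirani (1986). Lemma 2 is a chain-counting argument in the style of Lubell (1966), and our use of likelihood-ratio tails follows the information-spectrum method (Verdú and Han, 1994).

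## 6 Conclusion

We asked which corruption makes denoising most efficient at a fixed number of passes. For large vocabularies, masking with the schedule $\min(1,\eta/m)$ is exactly minimax among all corruptions. Its slowdown relative to maximum likelihood is $\eta(1+H_d-H_\eta)$. In the worst case, the gap to autoregression therefore grows at least logarithmically with the sequence length, and no fixed noise removes it.

## A Measuring and Bounding the Estimation Error

### A.1 Proof of Lemma 1

Fix $y$ and let $R=p(\cdot\mid y)$. Let $h$ be orthogonal in $L^2(R)$ to the constants and to $\mathcal A_y$. For small $\epsilon$, the law $(1+\epsilon h)R$ gives $\varphi$ the mean $\mu_{\theta^*}(y)$. By properness, $\theta^*$ minimizes the expected loss under this law, so $\mathbb E_R[(1+\epsilon h)\psi]=0$. Thus $\psi(\cdot,y)$ is orthogonal to the constants and to every such $h$, and its coordinates lie in $\mathcal A_y$.

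For a scalar admissible $\psi$, we have $G=\mathbb E[\psi\,\Pi_ys]$. Cauchy–Schwarz gives $G^2\le J\,\mathbb E\psi^2$, that is, $\Sigma\ge1/J$. Finally, $J\le I$ because $\Pi_y$ is a projection. ∎

### A.2 Proof of Theorem 1

Write $k_m=\min(m,\eta)$, so that size $m$ has probability $k_m/(mC)$. Let $\mathbb E_m$ denote the average over sets $M$ of size $m$.

1. **Mean of the loss.** Apply the chain rule along a uniformly random order of the tokens. When $m$ tokens remain, they form a uniform set, and the next token is uniform among them. Therefore
$$
\log p_\theta(x)=\sum_{m=1}^d\frac1m\,\mathbb E_m\sum_{i\in M}\log p_\theta(x_i\mid x_{-M}).
$$
This proves the first claim. It also gives $\mathbb E[\psi\mid x]=s(x)/C$, so $G=I/C$.

2. **Splitting the information.** Let $s_{M,i}=\nabla_\theta\log p_{\theta^*}(x_i\mid x_{-M})$. Along each order, these vectors are martingale differences with sum $s$. Averaging over orders gives
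$$
I=\sum_{m=1}^d\frac1m\,\mathbb E_m\sum_{i\in M}\mathbb E[s_{M,i}s_{M,i}^\top].
$$

3. **Variance of the gradient.** We have $\psi=k_m^{-1}\sum_{i\in M}s_{M,i}$. Given $x_{-M}$, each term is a centered function of $x_i$. Apply Eq. 2, with constant $k_m$, to every linear functional of $\psi$:
$$
\mathbb E[\psi\psi^\top]\preceq\sum_{m=1}^d\frac{k_m}{mC}\cdot\frac{k_m}{k_m^2}\,\mathbb E_m\sum_{i\in M}\mathbb E[s_{M,i}s_{M,i}^\top]=\frac IC .
$$

Eq. 3 now yields $\Sigma\preceq C\,I^{-1}$. ∎

## B Tools for the Lower Bounds

A distribution $p$ and a centered function $s$ define the model $p_\theta=(1+\theta s)p$ near $\theta^*=0$. Suppose $\kappa_\eta(W)$ is finite. If $p$ is $\eta$-spectrally independent, Lemma 1 gives $I\le\kappa_\eta(W)J$, and this also holds when $s=0$. For any random choice of such pairs $(p,s)$, it follows that

$$
\kappa_\eta(W)\ge\frac{\mathbb E\,I}{\mathbb E\,J}. \tag{5}
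$$

We will often use the following form of Markov's inequality. If $Z$ has density $f$, and $g\ge0$ has total mass at most $a$, then

$$
\Pr[g(Z)>u f(Z)]\le a/u. \tag{6}
$$

**A random block and threshold.** All our constructions draw a pair $(B,j)$, with $B\subseteq[d]$ and $1\le j\le\min(\eta,|B|)$, as follows.

- For each $j\in\{1,\dots,\eta-1\}$, the pair $([d],j)$ has probability $1/C$.
- For each $b\in\{\eta,\dots,d\}$, with probability $\eta/(bC)$, we take $j=\eta$ and $B$ uniform of size $b$.

These probabilities sum to one by Eq. 1.

**Lemma 2.** *For every fixed $M\subseteq[d]$, $\Pr[\,|M\cap B|=j\,]\le1/C$.*

*Proof.* The first kind of pair contributes $C^{-1}\mathbf 1\{1\le|M|<\eta\}$. For the second kind, let $B_b$ be the first $b$ elements of a uniformly random order of $[d]$. Given $B_b$, its last element is uniform in it. So $\frac\eta b\Pr[|M\cap B_b|=\eta]$ is the probability that the $\eta$-th element of $M$ arrives at step $b$. These probabilities sum over $b$ to $\mathbf 1\{|M|\ge\eta\}$. ∎

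**Codes.** For a finite field $\mathbb F$ and a matrix $A$ with $j-1$ rows and columns indexed by $B$, define

$$
\mathcal K=\{z\in\mathbb F^d:\ z_{-B}=0,\ Az_B=0\}.
$$

Since $j\le|B|$, we have $|\mathcal K|\ge|\mathbb F|$.

**Lemma 3.** *The uniform law on any coset of $\mathcal K$ is $j$-spectrally independent.*

*Proof.* Condition on the tokens outside $M$, and let $S=M\cap B$. The tokens in $M\setminus B$ are constant. Those in $S$ are uniform on a coset of $\ker A_S$, which has codimension at most $j-1$ in $\mathbb F^S$.

Each coordinate is a linear functional on $\ker A_S$. Zero functionals give constant tokens, and two linearly independent functionals give independent tokens. Group the nonzero functionals into classes of proportional ones. A class of size $n$ gives $n-1$ independent linear equations satisfied by $\ker A_S$, so $n\le j$. Variances add across classes, and Cauchy–Schwarz within each class gives Eq. 2 with constant $j$. ∎

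When $|\mathbb F|\ge d$, fix distinct $\alpha_1,\dots,\alpha_d\in\mathbb F$. The *Reed–Solomon choice* is $A_{l,i}=\alpha_i^{\,l}$ for $0\le l\le j-2$, with $0^0=1$. Any $j-1$ of its columns are linearly independent. Hence distinct codewords differ in at least $j$ positions. Moreover, for $S\subseteq B$ of size $j+1$, exactly $|\mathbb F|^2$ codewords agree with a given one outside $S$.

**Random scores.** The next lemma shows that a view is uninformative when the posterior is either very concentrated or very spread out.

**Lemma 4.** *Let $p$ be uniform on $N$ points, and suppose $\dim\mathcal A_y\le D$ for all $y$. Give the points independent uniform signs $\xi(x)$, and set $s=\xi-\mathbb E_p\xi$. Let $P=p(x\mid y)$ be the posterior probability of the true sequence. Then $\mathbb E_\xi I=1-1/N$, and for every $\gamma>0$,*

$$
\mathbb E_\xi J\le\gamma D+\mathbb E\big[(1-P)\,\mathbf 1\{P>\gamma\}\big].
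$$

*Proof.* The first claim follows from $I=1-(\mathbb E_p\xi)^2$.

Fix $y$, let $R=p(\cdot\mid y)$, and let $(e_k)$ be an orthonormal basis of $\mathcal A_y$. Put $\lambda(x)=R(x)\sum_ke_k(x)^2$, so that $\sum_x\lambda(x)\le D$. Bessel's inequality for the indicator of $x$ and the orthonormal system $\{1\}\cup\{e_k\}$ gives $\lambda(x)\le1-R(x)$. Since $\Pi_ys=\Pi_y\xi$,

$$
\mathbb E_\xi\|\Pi_ys\|_{L^2(R)}^2=\sum_k\sum_xR(x)^2e_k(x)^2=\sum_xR(x)\lambda(x).
$$

The points with $R(x)\le\gamma$ contribute at most $\gamma D$ in total. Every other point contributes at most $R(x)(1-R(x))$. Average over $y$. ∎

## C Masks and Token-by-Token Noise

**Proof of Theorem 2.** Identify a field $\mathbb F$ of size at least $d$ with a subset of $V$. Let $p$ be uniform on the Reed–Solomon code for $(B,j)$. Let $\zeta(x)=\sum_{i\in B}\alpha_i^{j-1}x_i$ and $s=h(\zeta)$, where $h$ has mean zero and variance one on $\mathbb F$.

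Appending the row $(\alpha_i^{j-1})_i$ to $A$ gives a matrix in which any $j$ columns are independent. So $\zeta$ is uniform conditionally on any set of tokens that leaves at least $j$ positions of $B$ unrevealed. In particular $I=1$. There are three cases for a mask $M$.

- If $|M\cap B|<j$, the view determines $x$, and $\Pi_ys=0$.
- If $|M\cap B|>j$, then $\mathbb E[s\mid y,x_i]=0$ for every $i$, and again $\Pi_ys=0$.
- If $|M\cap B|=j$, then $\|\Pi_ys\|^2\le\mathbb E[s^2\mid y]=1$.

Thus $J\le\Pr_M[|M\cap B|=j]$. Lemmas 2 and 3 and Eq. 5 give $\kappa_\eta(W)\ge C$.

If equality holds, then $\Pr_M[|M\cap B|=j]\ge1/C$ for every pair $(B,j)$ of positive probability. By Lemma 2, all these inequalities are equalities. The pairs with $j<\eta$ determine $\Pr[|M|=j]$. For $j=\eta$, average over the sets $B$ of size $d-n$, where $0\le n\le d-\eta$. The resulting equation involves only the mask sizes $\eta,\dots,\eta+n$, and the last has a positive coefficient. Induction on $n$ determines the law of $|M|$. The schedule of Theorem 1 attains equality, so it has this law. ∎

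**Proof of Proposition 1.** Call two of the symbols $\pm1$. Let $p$ be uniform on $\{\pm1\}^d$ and let $s=\prod_{i\in B}x_i$, so that $I=1$. The posterior is a product measure with means $a_i=\mathbb E[x_i\mid t,y_i]$. Hence

$$
\Pi_ys=\sum_{i\in B}(x_i-a_i)\prod_{l\in B\setminus\{i\}}a_l,\qquad J=\mathbb E\sum_{i\in B}(1-a_i^2)\prod_{l\in B\setminus\{i\}}a_l^2 .
$$

The $a_i$ are independent given $t$. Given $t$, let $M$ contain each $i$ independently with probability $1-\mathbb E[a_i^2\mid t]$. Then $J=\Pr[|M\cap B|=1]$, and the law of $M$ does not depend on $B$. Lemma 2 with $\eta=1$ and Eq. 5 conclude. ∎

For a masking rate uniform on $[0,1]$, the choice $B=[d]$ gives $J=\Pr[|M|=1]=1/(d+1)$, as claimed in Section 3.

## D The Large Vocabulary Limit: Proof of Theorem 3

Theorem 1 gives the upper bound. For the lower bound, fix a real $u\ge1$, an integer $L\ge1$, and a power of two $Q_1\ge\max(d,2)$. Set $Q_{k+1}=Q_k^{2d(d+1)}$. Assume $v:=|V|\ge Q_L$, and let $W$ be any kernel.

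**1. Information carried by the view.** Let $x$ be uniform on $V^d$ and let $y\sim W(\cdot\mid x)$. For $S\subseteq[d]$, define

$$
w_S=v^{-|S|}\sum_{x':\,x'_{-S}=x_{-S}}w(y\mid x'),\qquad r_S=\frac{w(y\mid x)}{w_S}=v^{|S|}\Pr(x_S\mid y,x_{-S}).
$$

Thus $w_S$ is the density of $y$ given $x_{-S}$. Write $r_i=r_{\{i\}}$. For $i\in S$, we claim that each of the inequalities

$$
r_S\ge r_i/u,\qquad r_S\le u\,r_i\,r_{S\setminus\{i\}}
$$

fails with probability at most $1/u$.

For the first, condition on all tokens but the $i$-th. Then $y$ has density $w_{\{i\}}$, and $w_S$ is another probability density in $y$, so Eq. 6 applies. For the second, condition on $(y,x_{-S})$, and let $R$ be the conditional law of $(a,b)=(x_i,x_{S\setminus\{i\}})$. Then

$$
\frac{r_S}{r_i\,r_{S\setminus\{i\}}}=\frac{R(a,b)}{R(a\mid b)R(b\mid a)}=\frac{R(a)R(b)}{R(a,b)},
$$

and Eq. 6 applies again. There are $d2^{d-1}$ pairs $(S,i)$. Hence, except with probability $d2^d/u$, every nonempty $S$ satisfies

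$$
\frac1u\max_{i\in S}r_i\ \le\ r_S\ \le\ u^d\prod_{i\in S}r_i. \tag{7}
$$

**2. The effective mask.** Draw $k$ uniformly from $[L]$, independently of $(x,y)$, and put $Q=Q_k$. The intervals $(Q_k^{1/(2d)},Q_k^{d+1}]$ are disjoint. So with probability at least $1-d/L$, the $k$-th interval contains none of $r_1,\dots,r_d$. Let $\mathcal E$ be the event that this holds together with Eq. 7. Define

$$
M=\{i:\ r_i\le Q^{1/(2d)}\}.
$$

Both $\mathcal E$ and $M$ are determined by $(k,x,y)$. On $\mathcal E$,

$$
r_S\le u^d\sqrt Q\quad\text{if }S\subseteq M,\qquad\qquad r_S\ge Q^{d+1}/u\quad\text{if }S\not\subseteq M. \tag{8}
$$

**3. The hard models.** Draw $k$ and $(B,j)$ independently, and let $\mathcal K$ be the Reed–Solomon code over $\mathbb F_Q$. Draw independent uniform injections $\sigma_1,\dots,\sigma_d:\mathbb F_Q\to V$. Let $p$ be the law of $x=\sigma(z):=(\sigma_i(z_i))_i$, with $z$ uniform on $\mathcal K$. Relabeling symbols preserves Eq. 2, so $p$ is $\eta$-spectrally independent by Lemma 3. Draw the score as in Lemma 4. Each token takes at most $Q$ values, so $\dim\mathcal A_y\le dQ$.

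Given $(k,B,j,z)$, the sequence $x$ is uniform on $V^d$. Thus $(k,x,y)$ has the law used in Steps 1 and 2, and is independent of $(B,j)$. Lemma 2 gives

$$
\Pr[\,|M\cap B|=j\,]\le1/C. \tag{9}
$$

It remains to control, in the other two cases, the posterior probability

$$
P=\frac{w(y\mid x)}{\sum_{z'\in\mathcal K}w(y\mid\sigma(z'))}.
$$

**4. Too few hidden tokens.** Condition on values of $(k,B,j,z,x,y)$ for which $\mathcal E$ holds and $|M\cap B|<j$. The injections remain independent and uniform, subject to $\sigma_i(z_i)=x_i$.

A codeword $z'\ne z$ differs from $z$ on a set $S\subseteq B$ with $|S|\ge j$, so $S\not\subseteq M$. The sequence $\sigma(z')$ is uniform among the $(v-1)^{|S|}$ sequences that differ from $x$ exactly on $S$. By Eq. 8,

$$
\mathbb E_\sigma\frac{w(y\mid\sigma(z'))}{w(y\mid x)}\le\Big(\frac v{v-1}\Big)^{|S|}\frac1{r_S}\le\frac{2^du}{Q^{d+1}}.
$$

The quantity $1-P$ is at most the sum of these ratios over the at most $Q^d$ codewords $z'\ne z$. Hence $\mathbb E_\sigma[1-P]\le2^du/Q$.

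**5. Too many hidden tokens.** For $S\subseteq B$ of size $j+1$, let

$$
\tilde w_S=Q^{-2}\sum_{z'\in\mathcal K:\,z'_{-S}=z_{-S}}w(y\mid\sigma(z')).
$$

This is the density of $y$ given $(k,B,j,\sigma,z_{-S})$. That conditioning fixes $x_{-S}$, so $w_S$ is another probability density in $y$. By Eq. 6, except with probability $2^d/u$, we have $w_S\le u\,\tilde w_S$ for all such $S$.

Suppose that this holds, that $\mathcal E$ holds, and that $|M\cap B|>j$. Choose $S\subseteq M\cap B$ of size $j+1$. By Eq. 8,

$$
P\le\frac{w(y\mid x)}{Q^2\tilde w_S}\le\frac{u\,r_S}{Q^2}\le u^{d+1}Q^{-3/2}=:\gamma .
$$

**6. Conclusion.** Apply Lemma 4 to each model, with this $\gamma$ and $D=dQ$. Combining Eq. 9 with Steps 2, 4 and 5 gives

$$
\mathbb E\,J\le\frac1C+\frac{(d+1)2^d}{u}+\frac dL+\frac{2^du}{Q_1}+\frac{d\,u^{d+1}}{\sqrt{Q_1}},\qquad\mathbb E\,I\ge1-\frac1{Q_1}.
$$

These bounds hold for every $W$ once $|V|\ge Q_L$. Choose $u$ and $L$ large, and then $Q_1$ large. Eq. 5 gives $\liminf_{|V|\to\infty}\inf_W\kappa_\eta(W)\ge C$. ∎

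## E Finite Vocabularies

### E.1 Proof of Theorem 4

Identify $\mathbb F_q$ with a subset of $V$, and put

$$
\tau=\log_qC,\qquad\omega=3\tau+\log_qD,\qquad h=1+\log_qd .
$$

We have $\tau\le\log_qd$ because $C\le d$, and $\tau\le(\eta-1)/4$ by assumption.

**1. The hard models.** Draw $(B,j)$, draw the matrix $A$ with independent uniform entries, and draw a uniform shift $a\in\mathbb F_q^d$. Let $p$ be uniform on $a+\mathcal K$, and draw the score as in Lemma 4. By Lemma 3, $p$ is $\eta$-spectrally independent. Also $\mathbb E\,I\ge1/2$.

The data point $x$ is uniform on $\mathbb F_q^d$, the pair $(x,y)$ is independent of $(B,j,A)$, and the support of $p$ is $x+\mathcal K$. Under this uniform law of $x$, define for $i\in S\subseteq[d]$

$$
f(S)=-\log_q\Pr(x_S\mid y,x_{-S}),\qquad\Delta_i(S)=f(S)-f(S\setminus\{i\})=-\log_q\Pr(x_i\mid y,x_{-S})\ge0 .
$$

Explicitly,

$$
q^{f(B)}=\sum_{x':\,x'_{-B}=x_{-B}}\frac{w(y\mid x')}{w(y\mid x)},\qquad\frac1P=\sum_{x'\in x+\mathcal K}\frac{w(y\mid x')}{w(y\mid x)}.
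$$

**2. Only a window of values of $f(B)$ is informative.** Each $x'\ne x$ with $x'_{-B}=x_{-B}$ lies in $x+\mathcal K$ with probability $q^{-(j-1)}$ over $A$. Hence $\mathbb E_A[1-P]\le q^{f(B)-(j-1)}$. This is at most $1/C$ when $f(B)<j-1-\tau$.

Given $(B,j,A,y,x_{-B})$, the sequence $x$ lies in one of at most $q^{j-1}$ cosets of $\mathcal K$. The quantity $Pq^{f(B)}$ is the reciprocal of the conditional probability of the true coset, so its conditional mean is at most $q^{j-1}$. Except with probability $1/C$, we therefore have $P\le Cq^{j-1-f(B)}$. This is less than $\gamma:=1/(CD)$ when $f(B)>j-1+2\tau+\log_qD$.

Let $\mathcal W_j=[\,j-1-\tau,\ j-1+2\tau+\log_qD\,]$, an interval of length $\omega$. Lemma 4 gives

$$
\mathbb E\,J\le\frac3C+\Pr[f(B)\in\mathcal W_j]. \tag{10}
$$

The number $f([d])$ lies in at most $\omega+1$ of these intervals. So the pairs with $j<\eta$ contribute at most $(\omega+1)/C$ to the probability in Eq. 10. It remains to treat $j=\eta$.

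**3. The increments of $f$ are large inside the window.** Fix $S$ and condition on $(y,x_{-S})$. The function

$$
g(x_S)=\prod_{i\in S}\max\Big\{\Pr(x_i\mid y,x_{-S}),\frac1{dq}\Big\}
$$

has total mass at most $(1+1/d)^d\le e$, and $-\log_qg(x_S)=\sum_{i\in S}\min(\Delta_i(S),h)$. By Eq. 6 with $u=C$, the event

$$
\mathcal G_S=\Big\{\sum_{i\in S}\min(\Delta_i(S),h)\ge f(S)-\tau\Big\}
$$

fails with probability at most $e/C$. On $\mathcal G_S\cap\{f(S)\in\mathcal W_\eta\}$,

$$
\sum_{i\in S}\min(\Delta_i(S),h)\ \ge\ \eta-1-2\tau\ \ge\ \frac{\eta-1}2\ \ge\ \frac\eta4 . \tag{11}
$$

**4. A random chain crosses the window only once.** Let $\chi$ clip a real number to the interval $[\min\mathcal W_\eta-h,\ \max\mathcal W_\eta]$, which has length $\omega+h$. Let $B_b$ be the first $b$ elements of an independent uniform order of $[d]$. The increments $\chi(f(B_b))-\chi(f(B_{b-1}))$ sum to at most $\omega+h$. Given $B_b$, its last element is uniform in it, so

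$$
\sum_{b=1}^d\frac1b\,\mathbb E\sum_{i\in B_b}\Big[\chi\big(f(B_b)\big)-\chi\big(f(B_b)-\Delta_i(B_b)\big)\Big]\le\omega+h .
$$

Every bracket is nonnegative. When $f(B_b)\in\mathcal W_\eta$, it is at least $\min(\Delta_i(B_b),h)$. By Eq. 11,

$$
\sum_{b=\eta}^d\frac\eta b\,\Pr\big[f(B_b)\in\mathcal W_\eta,\ \mathcal G_{B_b}\big]\le4(\omega+h).
$$

The pairs with $j=\eta$ therefore contribute at most $(4\omega+4h+e)/C$ to the probability in Eq. 10.

**5. Conclusion.** Adding the contributions gives

$$
C\,\mathbb E\,J\le4+e+5\omega+4h\le11+19\log_qd+5\log_qD .
$$

Eq. 5 and $\mathbb E\,I\ge1/2$ complete the proof. ∎

### E.2 Proof of Corollary 1

Let $q$ be the largest power of two not exceeding $|V|$. Then $q>|V|/2$ and $q^2\ge|V|$. Note that $\kappa_\eta(W)\ge1$ always, since $J\le I$.

**Part 1.** The upper bound is Theorem 1. Here $D=d|V|$, so $\log_qd\le2$ and $\log_qD\le4$. Theorem 4 then gives $\kappa_\eta(W)\ge C/138$ whenever $q^{\eta-1}\ge C^4$.

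For $\eta\ge9$, this condition holds because $q^8\ge d^4\ge C^4$. For $2\le\eta\le8$, we have $C\le8H_d$ and $q>d/2$, so it holds for all $d$ above a universal constant $d_0$. For $d\le d_0$, use $\kappa_\eta(W)\ge1\ge C/d_0$.

**Part 2.** For $\eta=d$ we have $C=d$, and $q^{d-1}\ge d^4$ whenever $d\ge18$. Since $D\ge\max(d,q)$, the denominator in Theorem 4 is at most $70\log_qD\le140\log D/\log|V|$. This proves the lower bound for $d\ge18$. For $d<18$, it follows from $\kappa_d(W)\ge1$.

For the upper bound, let $k=\lfloor\log D/\log|V|\rfloor$, which lies in $[1,d]$. Cut the sequence into $n=\lceil d/k\rceil$ consecutive blocks of at most $k$ tokens. Choose a block uniformly, reveal the prefix before it, and predict the one-hot encoding of the whole block with the cross-entropy loss. This target has at most $|V|^k\le D$ coordinates.

The conditional scores of the blocks are martingale differences with sum $s$. Hence $G=\mathbb E[\psi\psi^\top]=I/n$ and $\Sigma=nI^{-1}$. Finally, $n\le2d/k\le4d\log|V|/\log D$. ∎
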